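\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\p}{\mathbb{P}}
\renewcommand{\t}{^{\top}}\newcommand{\inv}{^{-1}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{\Delta}}\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\bSig}{\mathbf{\Sigma}}\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
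\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On How Fast Model-Based Nonidentifiability Can Be Controlled\\
in Dense Generalized Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agterberg, Tang and Priebe showed that, under distinct eigenvalues, the indefinite orthogonal matrix relating a spectral embedding to the latent positions has a deterministic limit. We ask how fast this convergence can be for an arbitrary embedding. We consider any fixed full-rank latent distribution $F$ with finitely many symmetries and with edge probabilities bounded away from zero and one. We prove a finite-sample lower bound for all well-conditioned embeddings, even those that know $F$, in terms of the Fisher information of $F$ smoothed at variance of order $1/n$. An embedding that uses $F$ attains the corresponding rate, for all $n$ under a doubling condition and for most $n$ without it. Every exponent strictly between $1/2$ and $1$ occurs as an optimal rate. The rate $n^{-1/2}$ of the spectral embedding can be beaten if and only if $F$ has infinite Fisher information along every one-parameter subgroup of $O(p,q)$. The same condition decides whether all smooth $U$-statistics of the latent positions can be recovered, and whether two graphs can be aligned without knowing $F$, with error $o_P(n^{-1/2})$.
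\end{abstract}

\section{Introduction}

Many methods for network data begin by embedding the vertices in Euclidean space. A standard model for studying them is the generalized random dot product graph \citep{rd}, which includes the random dot product graph \citep{athreya} and the stochastic blockmodel \citep{holland}. Its vertices have independent latent positions $X_i\sim F$, and its edge probabilities do not change when one matrix in the indefinite orthogonal group $O(p,q)$ is applied to all of them.

\citet{atp} call this \emph{model-based nonidentifiability} and show that it can be controlled. Under a distinct eigenvalue assumption, the matrix $\bQ_{\bX}$ that carries the spectral embedding of the probability matrix to the latent positions converges, up to signs, to a deterministic $\tilde\bQ$. The difference between the two is a displacement shared by all vertices, so averaging over vertices does not reduce it. Later work bounds it by a multiple of $\sqrt{\log n/n}$ and notes that this is in general too slow to be ignored in two-sample testing \citep{atp2}.

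Our aim is to find how far this convergence can be improved when the spectral embedding is replaced by any function of the graph. We call the analogue of $\bQ_{\bX}$ the \emph{frame} of the embedding. Let $\iota(t)$ be the Fisher information about an element of $O(p,q)$, in the least favorable direction, carried by one latent position observed in Gaussian noise of variance $t$. The answer is the rate
\[
 r_n:=\{n\,\iota(1/n)\}^{-1/2},
\]
in the following sense. Throughout, $F$ is fixed and of full rank, has finitely many symmetries, and gives edge probabilities bounded away from zero and one. It need not have a density, and eigenvalues may repeat.
\begin{enumerate}
\item The frame of a well-conditioned embedding lies within $\delta$ of a given matrix in $O(p,q)$ with probability at most $C(\delta+1/n)\sqrt{n\iota(c/n)}$, even if $F$ is known (Theorem \ref{thm:lower}).
\item Error $o_P(n^{-1/2})$ is attainable if and only if $\iota(0)=\infty$ (Theorem \ref{thm:dich}).
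\item A linear correction of the spectral embedding, which uses $F$, attains $r_n$. This holds for all $n$ under a doubling condition, and for every $F$ outside a set of $n$ of arbitrarily small logarithmic density (Theorem \ref{thm:upper} and Corollary \ref{cor:rate}).
\end{enumerate}
When $r_n$ is of order $1/n$ the first bound is uninformative, and optimality holds only in a local minimax sense.

We then turn to $U$-statistics, to the alignment of two graphs, and to examples. In particular, we show that Corollary 3 of \citet{atp}, on $U$-statistics without invariance, does not hold as stated, and we identify the $F$ for which a different embedding makes its conclusion true in probability.

\subsection{Notation}

Matrices are bold, and $X_i\t$ is the $i$th row of $\bX$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Put $d=p+q$, $\bJ=\mathrm{diag}(\bI_p,-\bI_q)$, and let $\g=\{\bM:\bM\t\bJ+\bJ\bM=0\}$ be the Lie algebra of $O(p,q)$. We write $F[\psi]=\int\psi\,dF$, and $\bG F$ for the law of $\bG X$. The derivative along $\bM$ is $D_\bM\psi(x)=\nabla\psi(x)\t\bM x$. Positive constants $c,C$ may depend on $F$ but not on $n$. Minimizers are chosen measurably, and constructions are defined arbitrarily on events of vanishing probability where they fail.

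\section{Setting}

Let $X_1,\dots,X_n$ be iid $F$ and put $\bP=\bX\bJ\bX\t$. Given $\bX$, the symmetric matrix $\bA$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i\le j$. The following is assumed in every result.

\begin{assumption}\label{ass}
The dimension $d\ge2$ and the distribution $F$ are fixed. The matrix $\bD=\E XX\t$ is invertible. The support $\Omega$ of $F$ is compact, and $0<x\t\bJ y<1$ for all $x,y\in\Omega$. The group $\Gamma=\{\bS\in O(p,q):\bS F=F\}$ is finite.
\end{assumption}

The group $\Gamma$ preserves $\bD$, so it is compact and commutes with $\bD\bJ$. It is therefore automatically finite when $\bD\bJ$ has distinct eigenvalues.

\begin{definition}
An \emph{embedding} is an $n\times d$ matrix $\hat\bX$ computed from $\bA$ and from randomness independent of $(\bA,\bX)$. The rule may depend on $F$. It is \emph{nondegenerate} if $(\hat\bX\t\hat\bX/n)\inv=O_P(1)$. Its \emph{frame}, and its \emph{error} relative to a deterministic $\tilde\bQ\in O(p,q)$, are
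\[
 \bQ_n=(\hat\bX\t\hat\bX)\inv\hat\bX\t\bX,\qquad
 \err(\bQ_n,\tilde\bQ)=\min_{\bS\in\Gamma}\|\bQ_n-\tilde\bQ\bS\t\|_F .
\]
\end{definition}

The frame is the least squares solution of $\hat\bX\bQ=\bX$. The same formula applied to the spectral embedding of $\bP$ gives $\bQ_\bX$. The minimum over $\Gamma$ is needed because $(\bA,\bX\bS\t)$ and $(\bA,\bX)$ have the same law.

\subsection{Smoothed Fisher Information}

Let $\zeta$ have density $\pi^{-d}e^{-|z|^2}$ on $\mathbb C^d$, and let $\xi$ be standard normal in $\R^d$. For entire $\psi$, $y\in\mathbb C^d$ and $t\ge0$, consider the norms of \citet{bargmann} and their averages,
\[
 \|\psi\|_{y,t}^2=\E|\psi(y+\sqrt t\zeta)|^2=\sum_\gamma\frac{t^{|\gamma|}}{\gamma!}|\partial^\gamma\psi(y)|^2,
 \qquad \|\psi\|_t^2=\int\|\psi\|^2_{x,t}\,dF(x).
\]
The sum is over multi-indices. For a polynomial $\psi$ and $t>0$, Taylor expansion and the Cauchy--Schwarz inequality give
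\begin{gather}
 \psi(y+w)=\E\big[\psi(y+\sqrt t\zeta)\,e^{w\t\bar\zeta/\sqrt t}\big],\label{eq:rep}\\
 |\psi(y+w)|^2\le e^{|w|^2/t}\|\psi\|_{y,t}^2,\qquad
 |\psi(y+w)-\psi(y)|^2\le(e^{|w|^2/t}-1)\|\psi\|_{y,t}^2.\label{eq:point}
\end{gather}
We define information variationally, as \citet{huber} does for location.

\begin{definition}
For $t\ge0$ and $\bM\in\g$, let $I_t(\bM)$ be the supremum of $F[D_\bM\psi]^2$ over real polynomials with $\|\psi\|_t\le1$. Put $\iota(t)=\inf\{I_t(\bM):\bM\in\g,\ \|\bM\|_F=1\}$. We call $F$ \emph{doubling} if $I_{t/2}(\bM)\le CI_t(\bM)$ for all $\bM\in\g$ and $0<t\le1$.
\end{definition}

\begin{lemma}\label{lem:info}
Let $t>0$.
\begin{enumerate}
\item[(a)] $I_t(\bM)$ is the Fisher information at $\theta=0$ in the observation $e^{\theta\bM}X+\sqrt t\xi$. It is a positive definite quadratic form, and $I_t(\bM)\le C\|\bM\|_F^2/t$.
\item[(b)] As $t\downarrow0$, $I_t(\bM)\uparrow I_0(\bM)$ and $\iota(t)\uparrow\iota(0)$.
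\item[(c)] $|F[D_\bM\psi]|\le I_t(\bM)^{1/2}\|\psi\|_t$ for every entire $\psi$ of exponential type that is real on $\R^d$. If $I_0(\bM)<\infty$, this holds at $t=0$ for every real $C^1$ function.
\item[(d)] There is a $\g$-valued polynomial $\psi$ with $F[D_\bM\psi]=\bM$ for all $\bM\in\g$, whose coordinates $\psi_l$ in an $I_t$-orthonormal basis satisfy $\|\psi_l\|_t\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=X+\sqrt t\xi$. The score of the family in (a) is $\sigma_\bM(Y)=\E[\xi\t\bM X\mid Y]/\sqrt t$. The formula $\psi(x)=\E\Psi(x+\sqrt t\xi)$ defines a bijection of the polynomials. Hermite expansion and Gaussian integration by parts give
\[
 \|\psi\|_t^2=\E\Psi(Y)^2,\qquad F[D_\bM\psi]=\E[\Psi(Y)\sigma_\bM(Y)].
\]
Polynomials are dense in $L^2$ of the law of $Y$, which has Gaussian tails. Hence $I_t(\bM)=\E\sigma_\bM^2\le\E|\bM X|^2/t$. This vanishes exactly when the moments of $e^{\theta\bM}F$ are constant in $\theta$, that is, when $e^{\theta\bM}\in\Gamma$ for all $\theta$. As $\Gamma$ is a compact Lie group, positive definiteness is equivalent to finiteness of $\Gamma$. This proves (a). For (d), approximate the scores of an $I_t$-orthonormal basis by polynomials $\Psi_l$, and correct by a linear map close to the identity.

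The first limit in (b) holds because $\|\psi\|_t\downarrow\|\psi\|_0$. The second follows because the sets $\{\bM:\|\bM\|_F=1,\ I_t(\bM)\le K\}$ are compact and nested. For (c), the Taylor polynomials of $\psi$ converge locally uniformly with their gradients, and Cauchy's estimate bounds them all by $Ce^{C|z|}$. They therefore converge in $\|\cdot\|_t$. At $t=0$, use polynomial approximation in $C^1$ on a ball containing $\Omega$.
\end{proof}

\subsection{The Adjacency Spectral Embedding}

Let $\bLam$ hold the $d$ eigenvalues of $\bA$ of largest magnitude, in decreasing order, and let $\bZ=\mathbf U|\bLam|^{1/2}$, where $\mathbf U$ holds their eigenvectors. Expansions like the next one are standard \citep{athreya,rd}. We prove the form that we need.

\begin{lemma}\label{lem:ase}
With probability tending to one, $\bZ=\bX\bG\t+\bN$ with $\bG\in O(p,q)$, $\|\bG\|\le C$, $\|\bN\|_F\le C$ and $\|\bLam\inv\|\le C/n$. Moreover:
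\begin{enumerate}
\item[(a)] $\bB:=\bLam\inv\bZ\t\bX\bJ=\bG+O_P(1/n)$, and $u\t\bN=O_P(|u|/\sqrt n)$ whenever $u\in\R^n$ is a function of $\bX$.
\item[(b)] The frame of $\bZ$ is $\bG^{-\top}+O_P(1/n)$. If $\hat\bG\bG$ is within $O_P(\delta_n)$ of $\Gamma$ and $1/n\le\delta_n\to0$, then $\bZ\hat\bG\t$ is nondegenerate and has error $O_P(\delta_n)$ relative to $\bI$.
\item[(c)] Let $\bG'$ be the matrix $\bG$ for the subgraph on a deterministic set $V$ of at least $n/3$ vertices. There is a matrix $\bT$, computed from $\bA$, with $\bT\bG=\bG'+O_P(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\bE=\bA-\bP$ has conditionally independent, centered, bounded entries on and above the diagonal. So $\|\bE\|\le C\sqrt n$ with probability tending to one \citep[Section 4.4]{vershynin}. By Weyl's inequality, $\bLam/n$ converges to the spectrum of $\bD\bJ$, and $\bLam=\bJ|\bLam|$ with probability tending to one. From $\bZ=\bA\bZ\bLam\inv$ we get $\bZ=\bX\bB\t+\bN_0$, where $\bN_0=\bE\bZ\bLam\inv$ and $\|\bB\|,\|\bN_0\|_F\le C$. Since $\E[|u\t\bE\bX|^2\mid\bX]\le Cn|u|^2$,
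\[
 u\t\bN_0=u\t\bE\bX\bB\t\bLam\inv+u\t\bE\bN_0\bLam\inv=O_P(|u|/\sqrt n).
\]
Thus $\bZ\t\bN_0=O_P(1)$ and $\bB\bJ\bB\t=\bLam\inv\bZ\t(\bZ-\bN_0)=\bJ+O_P(1/n)$. The matrix $\bG=(\bB\bJ\bB\t\bJ)^{-1/2}\bB$ lies in $O(p,q)$, and $\bN=\bN_0+\bX(\bB-\bG)\t$ gives (a).

The frame of $\bZ\hat\bG\t$ is exactly $\hat\bG^{-\top}\bJ\bB\bJ$, and $\bJ\bG\bJ=\bG^{-\top}$. This gives (b). For (c), let $\bZ'$ be the spectral embedding of the subgraph, and let $\bZ_V,\bX_V$ consist of the rows indexed by $V$. By (a), $\bZ'^\top\bZ_V=\bG'\bX_V\t\bX_V\bG\t+O_P(1)$ and $\bZ_V\t\bZ_V=\bG\bX_V\t\bX_V\bG\t+O_P(1)$. Take $\bT=\bZ'^\top\bZ_V(\bZ_V\t\bZ_V)\inv$.
\end{proof}

Under distinct eigenvalues, the rate of the spectral embedding does not depend on $F$. We state this in the coordinates in which the limit of \citet{atp} is the identity. Passing to these coordinates does not change the law of the graph.

\begin{proposition}\label{prop:ase}
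Suppose $\bD\bJ$ is diagonal with strictly decreasing entries. The distance from the frame of $\bZ$ to the diagonal sign matrices is $O_P(n^{-1/2})$ and is not $o_P(n^{-1/2})$.
\end{proposition}

\begin{proof}
It suffices to treat $\bG$. With $\bD_n=\bX\t\bX/n$, Lemma \ref{lem:ase} gives $\bG\bD_n\bG\t=|\bLam|/n+O_P(1/n)$. Multiplying by $\bJ\bG$ yields $\bG\bD\bJ-(\bLam/n)\bG=O_P(n^{-1/2})$. The off-diagonal entries of $\bG$ are therefore $O_P(n^{-1/2})$, and $\bG\bJ\bG\t=\bJ$ gives the first claim.

If the distance were $o_P(n^{-1/2})$, the off-diagonal entries of $\bD_n$ would be too. By the central limit theorem, $x_kx_l$ would vanish on $\Omega$ for all $k\ne l$. Then $\Omega$ would lie on the coordinate axes and meet at least two of them, which contradicts $x\t\bJ y>0$.
\end{proof}

\section{Limiting Results}

We begin with the lower bound. It holds at each single $F$ and for each $n$.

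\begin{theorem}\label{thm:lower}
There is $c_0>0$, depending only on $F$, with the following property. For every $b>0$ and $\tilde\bQ\in O(p,q)$ there is $C$ such that, for every $n$, every embedding and every $\delta\ge0$,
\[
 \p\big(\err(\bQ_n,\tilde\bQ)\le\delta,\ \hat\bX\t\hat\bX\succeq bn\bI\big)
 \le C\Big(\delta+\frac1n\Big)\sqrt{n\,\iota(c_0/n)} .
\]
\end{theorem}

\begin{proof}
Condition on the auxiliary randomness. By a union bound over $\Gamma$, and by replacing $\hat\bX$ with $\hat\bX\tilde\bQ\bS\t$, it suffices to bound the probability of
$\mathcal E=\{\|\bQ_n-\bI\|_F\le\delta,\ \hat\bX\t\hat\bX\succeq bn\bI\}$.
Since $\iota(c_0/n)\ge\iota(c_0)>0$, we may assume $1/n\le\delta\le1/2$.

\emph{Step 1: a test function.} Put $w_i=n(\hat\bX\t\hat\bX)\inv\hat X_i$ if $\hat\bX\t\hat\bX\succeq bn\bI$, and $w_i=0$ otherwise. These vectors are functions of $\bA$, and $\sum_i|w_i|^2\le nd/b$. Let $\bQ=n\inv\sum_iw_iX_i\t$, which equals $\bQ_n$ on $\mathcal E$. Fix $\bM\in\g$ with $\|\bM\|_F=1$ and define
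\[
 \ell=\langle\bQ-\bI,\bM\t\rangle,\qquad
 \dot\ell=\langle\bQ\bM\t,\bM\t\rangle,\qquad
 \ddot\ell=\langle\bQ(\bM\t)^2,\bM\t\rangle .
\]
All three are bounded by $C$. A dot is the derivative at $\theta=0$ when every $X_i$ is replaced by $e^{\theta\bM}X_i$ and $\bA$ is held fixed. On $\mathcal E$ we have $|\ell|\le\delta$ and $\dot\ell\ge1/2$.

The function $\varphi(u)=\int_0^u(\sin v/v)^2dv$ is entire, with $|\varphi'(u)|\le e^{2|\mathrm{Im}\,u|}$. On the real line it is bounded and increasing, and $\varphi'\ge1/2$ on $[-1,1]$. Let $\mathcal L(\bA,\bX)$ be the conditional probability of $\bA$ given $\bX$, viewed as a polynomial in $\bX$. Put
\[
 \Phi(\bA,\bX)=\varphi(\ell/\delta)\,\dot\ell,\qquad
 H(X_1,\dots,X_n)=\sum_{\bA}\mathcal L(\bA,\bX)\Phi(\bA,\bX),
\]
and $\psi_i(x)=\E H(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n)-\E H$. Each $\psi_i$ is entire of exponential type. Because $\mathcal L$ is invariant under $O(p,q)$,
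\[
 \sum_iF[D_\bM\psi_i]=\frac{d}{d\theta}\Big|_{0}\E H(e^{\theta\bM}X_1,\dots,e^{\theta\bM}X_n)
 =\E\Big[\frac{\varphi'(\ell/\delta)}{\delta}\dot\ell^2+\varphi(\ell/\delta)\ddot\ell\Big]
 \ge\frac{\p(\mathcal E)}{8\delta}-C .
\]
Lemma \ref{lem:info}(c) now gives, for any $t>0$,
\begin{equation}\label{eq:main}
 \p(\mathcal E)\le C\delta+8\delta\sqrt{nI_t(\bM)}\Big(\sum_i\|\psi_i\|_t^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: the sum is bounded when $t=c_0/n$.} For $z\in\mathbb C^d$, let $\mathcal L_i$ and $\Phi_i$ be the values of $\mathcal L$ and $\Phi$ when $X_i$ is replaced by $X_i+z$, and let $R_i=\mathcal L_i/\mathcal L$. Then
\begin{equation}\label{eq:three}
 \psi_i(X_i+z)=\psi_i(X_i)+\E[(R_i-1)\Phi\mid X_i]+\E[R_i(\Phi_i-\Phi)\mid X_i].
\end{equation}
The ratio $R_i$ depends on $\bA$ only through its $i$th row, and $\E[R_i\mid\bX]=1$. If $P'_{ij}$ denotes the perturbed, now complex, value of $P_{ij}$, then
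\[
 \E\big[|R_i|^2\mid\bX\big]=\prod_{j=1}^n\Big(1+\frac{|P'_{ij}-P_{ij}|^2}{P_{ij}(1-P_{ij})}\Big)\le e^{C_1n|z|^2},
\]
where $C_1$ depends only on $F$. We sum the mean squares of the three terms of \eqref{eq:three} over $i$.

The first terms are projections of $H$ on orthogonal subspaces, so they contribute at most $\mathrm{Var}\,H\le C$.

In the second term, $\Phi$ may be replaced by $V_i=\E[\Phi\mid\bX,A_{i1},\dots,A_{in}]-\E[\Phi\mid\bX]$. Given $\bX$, expand $\Phi$ in the orthonormal basis of products of standardized edge variables. Then $V_i$ collects the nonempty sets of edges that all contain vertex $i$. Each set is collected for at most two vertices, so $\sum_i\E V_i^2\le2\E\Phi^2\le C$. By Cauchy--Schwarz, the second terms contribute at most $Ce^{C_1n|z|^2}$.

For the third term, put $u_i=|w_i||z|$. Both $\ell/\delta$ and $\dot\ell$ change by at most $u_i$, since $n\delta\ge1$. Hence $|\Phi_i-\Phi|\le Cu_ie^{3u_i}$. As $\sum_iu_i^2\le Cn|z|^2$, the third terms contribute at most $Cn|z|^2e^{C\sqrt n|z|+C_1n|z|^2}$.

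Altogether, $\sum_i\E|\psi_i(X_i+z)|^2\le Ce^{2C_1n|z|^2}$. Take $c_0=1/(4C_1)$, $t=c_0/n$ and $z=\sqrt t\zeta$. Integration gives $\sum_i\|\psi_i\|_t^2\le C\,\E e^{|\zeta|^2/2}=2^dC$. Insert this in \eqref{eq:main} and minimize over $\bM$.
\end{proof}

For the upper bounds we first need a pilot estimate. It takes the empirical distribution $\mu$ of the rows of $\bZ$ and a reference distribution $\nu$. Define
\[
 \rho(\mu,\nu)^2=\sum_{k\ge1}\frac1{k!}\big|\mu[x^{\otimes k}]-\nu[x^{\otimes k}]\big|^2,
\]
and let $\hat\bG_0$ minimize $\rho(\bH\mu,\nu)$ over $\bH\in O(p,q)$. Next, consider the $\g$-valued polynomials whose degree and coefficient norms are at most $\log\log n$, and which satisfy $\nu[D_\bM\psi]=\bM$ for all $\bM\in\g$. Let $\psi$ minimize $\nu[\|\psi\|_F^2]$ among them, and put
\[
 \hat\bM=(\hat\bG_0\mu)[\psi]-\nu[\psi],\qquad \hat\bG_1=e^{-\hat\bM}\hat\bG_0 .
\]

\begin{lemma}\label{lem:pilot}
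Let $\nu=\nu_n$ be deterministic, with $\rho(\nu_n,\bH_nF)=O(n^{-1/2})$ for a bounded deterministic sequence $\bH_n\in O(p,q)$. Then $\hat\bG_0\bG=\bH_n\bS+O_P(n^{-1/2})$ for a random $\bS\in\Gamma$. If $\iota(0)=\infty$, then also
\[
 \hat\bG_1\bG=e^{\bL_n}\bH_n\bS+o_P(n^{-1/2}),\qquad \bL_n:=\nu_n[\psi]-(\bH_nF)[\psi]\to0 .
\]
\end{lemma}

\begin{proof}
Write $F'=\bH_nF$, and let $F_n$ be the empirical distribution of the $X_i$. For $\|\bH\|\le K$,
\[
 \rho(\bH F_n,\bH F)^2\le\sum_k\frac{K^{2k}}{k!}\big|F_n[x^{\otimes k}]-F[x^{\otimes k}]\big|^2,
\]
which has mean $O(1/n)$. The map $x\mapsto(x^{\otimes k}/\sqrt{k!})_k$ is Lipschitz on bounded sets, and $\|\bN\|_F\le C$. Therefore
\begin{equation}\label{eq:rho}
 \sup_{\|\bH\|\le K}\rho(\bH\mu,\bH\bG F)=O_P(n^{-1/2}).
\end{equation}
The choice $\bH=\bH_n\bG\inv$ shows that the minimum defining $\hat\bG_0$ is $O_P(n^{-1/2})$. The term $k=2$ then forces $\hat\bG_0$ to be bounded, so $\rho(\hat\bG_0\bG F,F')=O_P(n^{-1/2})$. The map from $\bH$ to the weighted moments of $\bH F$ is smooth and is injective on $O(p,q)/\Gamma$. It is an immersion, since by Lemma \ref{lem:info}(a) no $\bM\neq0$ has $F[D_\bM\,\cdot\,]=0$ on all polynomials. It is thus bi-Lipschitz on compact sets. Hence $\hat\bG_0\bG=e^{\bM_0}\bH_n\bS$ with $\bM_0\in\g$ and $\bM_0=O_P(n^{-1/2})$.

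Now let $\iota(0)=\infty$. Polynomials obeying the degree and coefficient bounds have $C^2$ norm $n^{o(1)}$ on any fixed ball. For them, the integrals of $\psi$, $D_\bM\psi$ and $\|\psi\|_F^2$ under $\nu_n$ and $F'$ differ by at most $n^{-1/2+o(1)}$. For any $\epsilon>0$, Lemma \ref{lem:info}(b,d) gives a fixed polynomial $\psi^\epsilon$ with $F[D_\bM\psi^\epsilon]=\bM$ and $F[\|\psi^\epsilon\|_F^2]\le\epsilon$. The polynomial $x\mapsto\bH_n\psi^\epsilon(\bH_n\inv x)\bH_n\inv$ satisfies the constraint for $F'$. After a linear correction tending to the identity, it satisfies the constraint for $\nu_n$. So for large $n$ the minimizer $\psi$ exists, and $F'[\|\psi\|_F^2]\to0$.

For each of the finitely many values of $\bS$, the vectors $X_i'=\bH_n\bS X_i$ are iid $F'$. We have $\hat\bG_0Z_i=e^{\bM_0}X_i'+\hat\bG_0N_i$. Taylor expansion, with Lemma \ref{lem:ase}(a) for the term linear in $\bN$, gives
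\[
 (\hat\bG_0\mu)[\psi]=\frac1n\sum_i\psi(X_i')+\frac1n\sum_iD_{\bM_0}\psi(X_i')+O_P(n^{-1+o(1)})
 =F'[\psi]+\bM_0+o_P(n^{-1/2}).
\]
The last step is Chebyshev's inequality. Thus $\hat\bM=\bM_0-\bL_n+o_P(n^{-1/2})$. All three matrices are $O_P(n^{-1/2+o(1)})$, so $e^{-\hat\bM}e^{\bM_0}=e^{\bL_n}+o_P(n^{-1/2})$.
\end{proof}

We can now say exactly when the rate in Proposition \ref{prop:ase} can be improved.

\begin{theorem}\label{thm:dich}
Some nondegenerate embedding has error $o_P(n^{-1/2})$ if and only if $I_0(\bM)=\infty$ for every nonzero $\bM\in\g$, that is, $\iota(0)=\infty$.
\end{theorem}

\begin{proof}
If $\iota(0)<\infty$, Theorem \ref{thm:lower} and nondegeneracy give $\p(\err\le\delta_n)\to0$ whenever $\delta_n=o(n^{-1/2})$. If $\iota(0)=\infty$, apply Lemma \ref{lem:pilot} with $\nu=F$ and $\bH_n=\bI$, so that $\bL_n=0$. By Lemma \ref{lem:ase}(b), $\bZ\hat\bG_1\t$ has error $o_P(n^{-1/2})$.
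\end{proof}

Reaching $r_n$ requires test functions that vary on the same scale as the noise in the embedding. Plugging in estimated positions can then cause a bias of constant order. We cancel it by adding imaginary noise, a device from the measurement error literature \citep{stefanski,novick}.

\begin{theorem}\label{thm:upper}
There is $C_0\ge3$, depending only on $F$, with the following property. Suppose that, along some sequence of $n$,
\[
 C_0/n\le t_n\le(\log n)/n\qquad\text{and}\qquad I_{t_n-2/n}(\bM)\le KI_{t_n}(\bM)\ \text{ for all }\bM\in\g,
\]
with $K$ fixed. Along that sequence, a nondegenerate embedding of the form $\bZ\hat\bG\t$, constructed using $F$, has error $O_P(\{n\iota(t_n)\}^{-1/2})$.
\end{theorem}

\begin{proof}
If $\iota(0)<\infty$, the estimate $\hat\bG_0$ with $\nu=F$ suffices. So let $\iota(0)=\infty$. Write $t=t_n$, $s=t-2/n$ and $|\bM|_t=I_t(\bM)^{1/2}$.

\emph{Step 1: independent observations.} Split the vertices into halves $\mathcal V_1,\mathcal V_2$. Until the last paragraph, $\bZ,\bLam,\bB,\bG$ and $\hat\bG_1$ refer to the subgraph on $\mathcal V_1$, with $\nu=F$. By Lemma \ref{lem:pilot}, $\hat\bG_1\bG=e^{\bM_0}\bS$ for some $\bM_0\in\g$ with $\bM_0=o_P(n^{-1/2})$. Condition on this subgraph and its latent positions. Replacing every $X_i$ by $\bS X_i$ leaves the positions in $\mathcal V_2$ iid $F$, so we may take $\bS=\bI$.

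For $j\in\mathcal V_1$, put $a_j=\hat\bG_1\bLam\inv Z_j$ and $\tilde X_j=\hat\bG_1Z_j$. Let $\tilde\bB=\hat\bG_1\bB=e^{\bM_0}+O_P(1/n)$. For some deterministic $\epsilon_n\to0$, with probability tending to one,
\[
 |a_j|\le C/n,\qquad\sum_j|\tilde X_j-X_j|^2\le C,\qquad
 \|\bM_0\|\le\epsilon_nn^{-1/2},\qquad\|\tilde\bB-\bI\|\le n^{-1/2}.
\]
Work on this event. For $i\in\mathcal V_2$, let $Y_i=\sum_ja_jA_{ij}$, and let $\hat P_{ij}$ be $Y_i\t\bJ\tilde X_j$ truncated to $[0,1]$. With independent standard normal $\xi_i$, define
\[
 \hat\bSig_i=\sum_j\hat P_{ij}(1-\hat P_{ij})a_ja_j\t,\qquad W_i=Y_i+\sqrt{-1}\,\hat\bSig_i^{1/2}\xi_i .
\]
The complex vectors $W_i$ are conditionally iid.

\emph{Step 2: bias and variance.} Condition also on $X_i=x$. Then $Y_i$ has mean $\tilde\bB x$. Write $\eta=Y_i-\tilde\bB x$, and let $\bSig$ be its covariance. By Hoeffding's lemma, $\eta$ is sub-Gaussian with variance proxy $C/n$. Since $|\hat P_{ij}-P_{ij}|\le C(|\eta|+n^{-1/2}+|\tilde X_j-X_j|)$,
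\[
 \|\bSig\|,\|\hat\bSig_i\|\le C/n,\qquad\|\hat\bSig_i-\bSig\|\le Cn\inv(|\eta|+n^{-1/2}).
\]
For $u\in\mathbb C^d$, let $m(u)=\E e^{u\t(W_i-\tilde\bB x)}=\E e^{u\t\eta-u\t\hat\bSig_iu/2}$. By Cauchy--Schwarz, replacing $\hat\bSig_i$ with $\bSig$ changes this by at most $C|u|^2n^{-3/2}e^{C|u|^2/n}$. After that replacement it is the product of the factors
\[
 m_j=\E\exp\{v_j(A_{ij}-P_{ij})-v_j^2P_{ij}(1-P_{ij})/2\},\qquad v_j=u\t a_j .
\]
These satisfy $|m_j|\le e^{|v_j|^2}$ and $|m_j-1|\le C|v_j|^3e^{|v_j|^2}$. By telescoping, their product is within $C|u|^3n^{-2}e^{C|u|^2/n}$ of one. Hence
\[
 |m(u)-1|\le Cn^{-1/2}e^{C|u|^2/n},
\]
with constants depending only on $F$. For a polynomial $\psi$, \eqref{eq:rep} gives
\[
 \E\psi(W_i)-\psi(\tilde\bB x)
 =\E\Big[\psi(x+\sqrt t\zeta)\,e^{(\tilde\bB x-x)\t\bar\zeta/\sqrt t}\,\{m(\bar\zeta/\sqrt t)-1\}\Big].
\]
Apply Cauchy--Schwarz to this identity, and apply \eqref{eq:point} with $w=W_i-x$. If $C_0$ is large enough, the resulting exponential moments are bounded, and
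\begin{equation}\label{eq:bv}
 |\E\psi(W_i)-\psi(\tilde\bB x)|\le Cn^{-1/2}\|\psi\|_{x,t},\qquad
 \E|\psi(W_i)|^2\le C\|\psi\|_{x,t}^2 .
\end{equation}

Now take $\psi$ from Lemma \ref{lem:info}(d). Let $\hat\psi$ be the average of $\mathrm{Re}\,\psi(W_i)$ over $\mathcal V_2$, and put $\Theta(\bM)=F[\psi\circ e^\bM]$. By \eqref{eq:point} and Cauchy's estimate, $|\nabla\psi_l|\le C\sqrt n\|\psi_l\|_{x,t}$ within distance $O(n^{-1/2})$ of $x$. Replacing $\tilde\bB$ by $e^{\bM_0}$ in $F[\psi_l\circ\tilde\bB]$ therefore costs $O_P(n^{-1/2})$. With \eqref{eq:bv} and Chebyshev's inequality, we obtain
\begin{equation}\label{eq:moment}
 |\hat\psi-\Theta(\bM_0)|_t=O_P(n^{-1/2}).
\end{equation}

\emph{Step 3: solving for $\bM_0$.} We claim that, for large $n$ and $\|\bH-\bI\|\le n^{-1/2}$,
\begin{equation}\label{eq:shift}
 \|\psi_l\circ\bH-\psi_l\|_s\le C\sqrt n\,\|\bH-\bI\|\,\|\psi_l\|_t .
\end{equation}
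Indeed, at $y=x+z$ with $x\in\Omega$, \eqref{eq:point} with variance $1/n$ gives
\[
 |\psi_l(\bH y)-\psi_l(y)|^2\le n\|\bH-\bI\|^2|y|^2e^{|y|^2}\|\psi_l\|_{y,1/n}^2
 \le Cn\|\bH-\bI\|^2e^{4|z|^2}\|\psi_l\|^2_{y,1/n}.
\]
The density of $\sqrt s\zeta$ times $e^{4|z|^2}$ is a bounded multiple of the density of $\sqrt{s'}\zeta$, where $s'=s/(1-4s)\le s+1/n$. Also $\E\|\psi_l\|^2_{x+\sqrt{s'}\zeta,1/n}=\|\psi_l\|^2_{x,s'+1/n}\le\|\psi_l\|^2_{x,t}$. This proves \eqref{eq:shift}.

Let $\bM_*$ minimize $|\hat\psi-\Theta(\bM)|_t$ over $\bM\in\g$ with $\|\bM\|\le\epsilon_nn^{-1/2}$. Write $e^{\bM_*}=e^{\bM_0}e^\bL$, where $\bL\in\g$ and $\|\bL\|\le3\epsilon_nn^{-1/2}$. With $\chi=\int_0^1\psi\circ(e^{\bM_0}e^{\theta\bL})\,d\theta$,
\[
 \Theta(\bM_*)-\Theta(\bM_0)=F[D_\bL\chi]=\bL+F[D_\bL(\chi-\psi)].
\]
By Lemma \ref{lem:info}(c) and \eqref{eq:shift}, the last term has $|\cdot|_t$ norm at most $C\epsilon_nI_s(\bL)^{1/2}\le C\sqrt K\epsilon_n|\bL|_t$. The left side has norm $O_P(n^{-1/2})$ by \eqref{eq:moment}. Thus $|\bL|_t=O_P(n^{-1/2})$, and $\|\bL\|_F=O_P(\{n\iota(t)\}^{-1/2})$.

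In the original coordinates, $e^{-\bM_*}\hat\bG_1\bG=e^{-\bL}\bS$. Take $\bT$ from Lemma \ref{lem:ase}(c), and apply $\hat\bG=e^{-\bM_*}\hat\bG_1\bT$ to the spectral embedding of the whole graph. Since $\{n\iota(t)\}^{-1/2}\ge c/n$, Lemma \ref{lem:ase}(b) completes the proof.
\end{proof}

The two bounds meet as follows.

\begin{corollary}\label{cor:rate}
For every $\epsilon>0$ there is a set $\mathcal N$ of integers, of lower logarithmic density at least $1-\epsilon$, along which the following hold. If $F$ is doubling, they hold along all integers.
\begin{enumerate}
\item[(a)] Some nondegenerate embedding has error $O_P(r_n)$.
\item[(b)] If $nr_n\to\infty$, every nondegenerate embedding has $\p(\err\le\delta_n)\to0$ for all $\delta_n=o(r_n)$.
\item[(c)] For a small constant $a>0$, no nondegenerate embedding has error $o_P(r_n)$ both under $F$ and under the law of $(1-a/n)X$.
\end{enumerate}
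\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorems \ref{thm:upper} and \ref{thm:lower} along any set of $n$ on which the forms $I_t$, for $\min(c_0,1)/n\le t\le C_0/n$, agree up to a fixed factor. Under doubling this holds for all $n$.

In general, for $2^j\le n<2^{j+1}$ these $t$ lie in $[2^{-j-k},2^{-j+k}]$ for a fixed $k$. By Lemma \ref{lem:info}, $e_j=\log\det I_{2^{-j}}$ is nondecreasing and $O(j)$. So the increments $e_{j+k}-e_{j-k}$ have bounded averages, and they exceed a suitable $K$ only on a set of $j$ of upper density at most $\epsilon$. For the other $j$, the forms are ordered and their determinants agree within a factor $e^K$, so the forms do too. Let $\mathcal N$ be the union of these dyadic blocks.

For (c), pass to a subsequence on which $nr_n$ either diverges or is bounded. The first case is (b). In the second, we would have $|\det\bQ_n|=1+o_P(1/n)$ under both laws. Given $\bX$, the graphs generated from $\bX$ and $(1-a/n)\bX$ have Kullback--Leibler divergence at most $Ca^2$. For small $a$ they can be coupled to coincide with probability at least $1/2$. The two frames then differ by the factor $1-a/n$, a contradiction.
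\end{proof}

\subsection{Explanation}

The likelihood of the graph says nothing about the frame. The only way to fix the frame is to compare the shape of the point cloud with $F$. The spectral embedding makes this comparison through second moments, which fluctuate at order $n^{-1/2}$. Sharper features of $F$ fix it more tightly, but the Bernoulli noise blurs each point at variance of order $1/n$. Theorems \ref{thm:lower} and \ref{thm:upper} say that, for this purpose, the graph is worth about as much as $n$ independent blurred points.

\subsection{Relation to Earlier Work}

The central limit theorem of \citet{rd} and the minimax bounds of \citet{yan} measure error after an oracle alignment, so they do not address the frame. \citet{lei} likewise estimates the latent distribution modulo orthogonal maps. \citet{noskov} obtain minimax rates between $n^{-1/2}$ and $n\inv$ for an identifiable parameter, the connectivity matrix of a mixed-membership blockmodel with many pure nodes.

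The closest idea is due to \citet{gupta}, who show that Gaussian-smoothed Fisher information governs finite-sample location estimation from iid data of known shape. Their estimator adds the smoothing noise, and their lower bound is for distributions that are already smoothed. Here $F$ is arbitrary, and the smoothing comes from Bernoulli edges that each involve two unknown positions. Step 2 of Theorem \ref{thm:lower} and Step 2 of Theorem \ref{thm:upper} compare this dependent noise with Gaussian smoothing, one in each direction. Lemma \ref{lem:pilot} follows the classical pattern of adaptive one-step estimation \citep{stone}.

\section{Applications}

\subsection{$U$-statistics}

Let $h$ be a symmetric $C^2$ kernel of fixed order $k$, and let $U_n(\bX)$ be its $U$-statistic. For invariant kernels in random dot product graphs, \citet{levin} show that plugging in the spectral embedding causes an error of smaller order than $n^{-1/2}$. Corollary 3 of \citet{atp} asserts this without invariance, once $\tilde\bQ$ is accounted for.

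That assertion fails for every $F$ in Proposition \ref{prop:ase}. Its proof provides $l\ne m$ such that $h(x)=x_lx_m$ has mean zero and positive variance. Then $\sqrt nU_n(\bX)$ has a nondegenerate normal limit, while $U_n(\bZ)=0$ because the columns of $\bZ$ are orthogonal. Whether any procedure can do better depends on $\iota(0)$.

\begin{corollary}
(a) If $\iota(0)=\infty$, the embedding in Theorem \ref{thm:dich} satisfies $U_n(\hat\bX)-U_n(\bX\bS\t)=o_P(n^{-1/2})$ for every $C^2$ kernel, with one random $\bS\in\Gamma$.

(b) Suppose $I_0(\bM)<\infty$ and $\frac{d}{d\theta}\big|_0\E h(e^{\theta\bM}X_1,\dots,e^{\theta\bM}X_k)\ne0$. Then no statistic $T$ of the graph satisfies $\min_{\bS\in\Gamma}|T-U_n(\bX\bS\t)|=o_P(n^{-1/2})$. Such a pair $(\bM,h)$, with $h$ a polynomial, exists whenever $\iota(0)<\infty$.
\end{corollary}

\begin{proof}
(a) Uniformly in $i$, $\hat X_i=\bS X_i+\hat\bG_1N_i+o_P(n^{-1/2})$. Expand $U_n$ about $\bX\bS\t$. Its gradient in each row is $O(1/n)$ and, for each value of $\bS$, is a function of $\bX$. By Lemma \ref{lem:ase}(a), the term linear in $\bN$ is $O_P(1/n)$. The remainder is also $O_P(1/n)$, as $\|\bN\|_F\le C$.

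(b) Repeat Step 1 of Theorem \ref{thm:lower} with $\ell=U_n(\bX)-T$ and $t=0$. The derivatives $\dot\ell,\ddot\ell$ are bounded, each $\psi_i$ is $C^1$, and $\sum_i\|\psi_i\|_0^2\le\mathrm{Var}\,H\le C$. This gives $\E[\dot\ell^2\,1\{|\ell|\le\delta\}]\le C\delta\sqrt n$. The $U$-statistic $\dot\ell$ converges to a nonzero constant, so $\p(|\ell|\le\delta_n)\to0$ when $\delta_n=o(n^{-1/2})$. By symmetry the same holds for each $\bS$. The last assertion follows from $I_0(\bM)>0$ for $\bM\neq0$.
\end{proof}

\subsection{Two-Graph Alignment}

Consider two independent graphs on $n$ vertices with the same $F$. Let their spectral embeddings $\bZ^{(1)},\bZ^{(2)}$ have frames $\bQ^{(1)},\bQ^{(2)}$. An oracle would align the first to the second by $\bQ^{(1)}(\bQ^{(2)})\inv$. For an estimate $\hat\bW$ computed from the two graphs, define the \emph{alignment error} as
$\min_{\bS\in\Gamma}\|\hat\bW-\bQ^{(1)}\bS\t(\bQ^{(2)})\inv\|_F$.
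In this problem the improvement needs no knowledge of $F$.

\begin{corollary}
There is one procedure, depending only on $(p,q)$, whose alignment error is $o_P(n^{-1/2})$ for every $F$ with $\iota(0)=\infty$. If $\iota(0)<\infty$, no procedure achieves this, even with $F$ known.
\end{corollary}

\begin{proof}
Split the first graph into halves. Let $\nu$ be the empirical distribution of the spectral embedding of the first half, and let $\bH_n$ be its matrix from Lemma \ref{lem:ase}. By \eqref{eq:rho}, $\rho(\nu,\bH_nF)=O_P(n^{-1/2})$. Condition on this half. Lemma \ref{lem:pilot} holds for every admissible deterministic sequence, hence uniformly under fixed bounds on $\|\bH_n\|$ and $\sqrt n\rho(\nu,\bH_nF)$.

Apply it, with the same $\nu$ and $\psi$, to the second half and to a subgraph of equal size of the second graph. Lemma \ref{lem:ase}(c) transfers the two results to the full graphs. We obtain matrices with $\hat\bG^{(a)}\bG^{(a)}=e^{\bL_n}\bH_n\bS_a+o_P(n^{-1/2})$ for $a=1,2$. The common factor cancels in $\hat\bW=\{(\hat\bG^{(2)})\inv\hat\bG^{(1)}\}\t$, and Lemma \ref{lem:ase}(b) gives the first claim.

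For the converse, regard the second graph and its latent positions as auxiliary randomness. Then $\bZ^{(1)}\hat\bW\bQ^{(2)}$ is an embedding of the first graph, with frame $(\hat\bW\bQ^{(2)})\inv\bQ^{(1)}$. Alignment error $o_P(n^{-1/2})$ would make it nondegenerate with error $o_P(n^{-1/2})$, contrary to Theorem \ref{thm:dich}.
\end{proof}

\subsection{Examples}

In each example we find the order of $I_t(\bM)$ uniformly over $\|\bM\|_F=1$ and $0<t\le1$. Each $F$ is therefore doubling, and Corollary \ref{cor:rate} applies along all integers.

\subsubsection{Smooth Densities}

Let $F$ satisfy Assumption \ref{ass} and have density $\chi^2$ with $\chi\in C^1(\R^d)$. Since $\mathrm{tr}\,\bM=0$, integration by parts gives $F[D_\bM\psi]=-2\int\psi\chi D_\bM\chi$. So $I_0(\bM)\le4\int(D_\bM\chi)^2$ and $r_n\asymp n^{-1/2}$. Under distinct eigenvalues, the spectral embedding already has the best possible rate, up to its choice of signs.

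\subsubsection{Rough Densities}

Fix $0<\alpha<1$ and any signature with $p\ge1$ and $d\ge2$. Let $\chi$ be a smooth bump supported in a small ball about $(2^{-1/2},0,\dots,0)$. Let $F$ have the density $\chi^2\omega$, where
\[
 \omega(x)=1+\epsilon\sum_{k=1}^d\sum_{j\ge0}2^{-j\alpha}\cos(2^jx_k).
\]
Here $\epsilon>0$ is small enough that $1/2\le\omega\le3/2$, and $\chi$ is scaled to give total mass one.

\begin{proposition}
This $F$ satisfies Assumption \ref{ass} and has $I_t(\bM)\asymp t^{\alpha-1}\|\bM\|_F^2$. Hence $n^{-1+\alpha/2}$ is the optimal rate in the sense of Corollary \ref{cor:rate}(a,b).
\end{proposition}

\begin{proof}
Let $\|\bM\|_F=1$, and let $\lambda$ be the power of two in $[t^{-1/2},2t^{-1/2})$. Write $\omega=\omega_1+\omega_2$, where $\omega_2$ holds the frequencies above $\lambda$. Then $|\nabla\omega_1|\le C\lambda^{1-\alpha}$ and $|\omega_2|\le C\lambda^{-\alpha}$. Integrating the $\omega_1$ part by parts gives
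\[
 |F[D_\bM\psi]|\le C\lambda^{1-\alpha}\|\psi\|_0+C\lambda^{-\alpha}F[|\nabla\psi|^2]^{1/2}\le C\lambda^{1-\alpha}\|\psi\|_t ,
\]
which is the upper bound.

For the lower bound, let row $k$ of $\bM$ have the largest norm, and take $\psi(x)=(\bM x)_k\sin(\lambda x_k)$. Then $\|\psi\|_t\le C$. The function $\omega(x)\cos(\lambda x_k)$ is the constant $\epsilon\lambda^{-\alpha}/2$ plus waves of frequency at least $\lambda/2$, whose coefficients have bounded absolute sum. Against $(\bM x)_k^2\chi^2$, these waves integrate to $O(1/\lambda)$. Hence
\[
 F[D_\bM\psi]=\frac\epsilon2\lambda^{1-\alpha}\int(\bM x)_k^2\chi^2\,dx+O(1)\ge c\lambda^{1-\alpha}
\]
for small $t$. In particular no one-parameter subgroup preserves $F$, so $\Gamma$ is finite. The rest of Assumption \ref{ass} is immediate. Lemma \ref{lem:info}(c) gives the lower bound for small $t$, and Lemma \ref{lem:info}(a,b) extends it to $t\le1$.
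\end{proof}

\subsubsection{Blockmodels}

Let $F$ satisfy Assumption \ref{ass}, with $\Omega$ contained in finitely many lines through the origin. This covers stochastic blockmodels and degree-corrected blockmodels. Given $\bM\ne0$, choose $x_0\in\Omega$ with $\bM x_0\ne0$. The vector $\bM x_0$ is not parallel to $x_0$, because $x_0\t\bJ\bM x_0=0<x_0\t\bJ x_0$. Take a linear form that vanishes at $x_0$ but not at $\bM x_0$. For each other line, multiply it by a linear form that vanishes on that line but not at $x_0$.

The product $f$ vanishes on $\Omega$, and $D_\bM f(x_0)\ne0$. So $\psi=fD_\bM f$ has $\|\psi\|_t^2\le Ct$ and $F[D_\bM\psi]=F[(D_\bM f)^2]>0$. The same $\psi$ works for directions near $\bM$, and compactness gives $I_t(\bM)\asymp\|\bM\|_F^2/t$. Thus $r_n\asymp1/n$. This rate is attained, and it is optimal in the sense of Corollary \ref{cor:rate}(c).

\section{Conclusion}

Under Assumption \ref{ass}, the speed at which model-based nonidentifiability can be controlled is set by the Fisher information of the latent distribution at the resolution of the Bernoulli noise. The rate $n^{-1/2}$ cannot be improved when the unsmoothed information is finite in some direction. Otherwise it can be, and the examples give every polynomial rate down to $1/n$.

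Three questions remain open here. Theorem \ref{thm:upper} uses $F$, and without that knowledge we have shown only the qualitative improvement for two graphs. For distributions that are not doubling, our bounds match for most $n$ and not necessarily for all. Finally, we have not treated sparse graphs or edge probabilities that reach zero or one.

\begin{thebibliography}{99}\small
\bibitem[Agterberg et al.(2020a)]{atp} J. Agterberg, M. Tang and C. E. Priebe. On two distinct sources of nonidentifiability in latent position random graph models. arXiv:2003.14250, 2020.
\bibitem[Agterberg et al.(2020b)]{atp2} J. Agterberg, M. Tang and C. E. Priebe. Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes. arXiv:2012.09828, 2020 (revised version).
\bibitem[Athreya et al.(2018)]{athreya} A. Athreya et al. Statistical inference on random dot product graphs: a survey. \emph{J. Mach. Learn. Res.} 18, 2018.
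\bibitem[Bargmann(1961)]{bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem[Gupta et al.(2022)]{gupta} S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. arXiv:2206.02348, 2022.
\bibitem[Holland et al.(1983)]{holland} P. W. Holland, K. B. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks} 5, 1983.
\bibitem[Huber(1981)]{huber} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem[Lei(2021)]{lei} J. Lei. Network representation using graph root distributions. \emph{Ann. Statist.} 49, 2021.
\bibitem[Levin and Levina(2019)]{levin} K. Levin and E. Levina. Bootstrapping networks with latent space structure. arXiv:1907.10821, 2019.
\bibitem[Noskov and Panov(2023)]{noskov} F. Noskov and M. Panov. Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530, 2023.
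\bibitem[Novick and Stefanski(2002)]{novick} S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. \emph{J. Amer. Statist. Assoc.} 97, 2002.
\bibitem[Rubin-Delanchy et al.(2022)]{rd} P. Rubin-Delanchy, J. Cape, M. Tang and C. E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem[Stefanski(1989)]{stefanski} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 1989.
\bibitem[Stone(1975)]{stone} C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 1975.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yan and Levin(2023)]{yan} H. Yan and K. Levin. Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942, 2023.
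\end{thebibliography}
\end{document}
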